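# The Cost of Quantifier-Free Cuts in Nested Sequents for First-Order Modal Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which of Lyon's nested sequent systems for first-order modal logics allow quantifier-free cuts to be eliminated with an elementary increase in the size of tree-like proofs. This is impossible in exactly two cases. In the first, domains are decreasing or constant and every path condition has the form $R^k\subseteq R$. In the second, the only non-trivial path conditions are symmetry and possibly reflexivity. In both cases, removing a *single cut on a propositional formula* of modal depth $d$ can cost a tower of exponentials of height $d-1$. This is optimal up to an additive constant: in every system, height $d+3$ suffices for any number of quantifier-free cuts of modal depth at most $d$. In all remaining systems, including those for S4 with increasing domains and S5 with constant domains, a tower of fixed height suffices for quantifier-free cuts of any modal depth.

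## 1 Introduction

Cut-free proofs contain only instances of subformulae of their conclusions, and they pay for this in size. In classical first-order logic the price is well understood. Statman [12] and Orevkov [10] showed that it is non-elementary. Zhang [15], Gerhardy [5], and Buss [4] showed that the height of the resulting tower of exponentials is governed by the nesting and alternation of quantifiers in cut formulae. Quantifier-free cuts cost only one exponential (see Weller [14]). Which cuts are cheap depends on the logic, however. For example, Baaz and Fermüller [1] eliminate prenex cuts at elementary cost in disjunction-free intuitionistic logic.

Nested sequents, which are trees of ordinary sequents, provide cut-free systems for many modal logics [2, 3]. Lyon [6] used reachability rules to give such a system $\mathsf{NQK}(\mathcal C)$ for each set $\mathcal C$ of seriality, path, and domain conditions on first-order Kripke frames, and proposed these systems as a basis for proof search. Lyon and Orlandelli [7, 8] subsequently proved syntactic cut-elimination for related systems with equality.

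We ask how far cut-free completeness can be strengthened to a bound on proof size. Cuts with quantifiers are already expensive without modalities, so the question concerns quantifier-free cuts. To the best of our knowledge, their cost in first-order modal logic has not been determined before.

Our first contribution is a lower bound. For the sets $\mathcal C$ that we call *wild* (Definition 1), one cut on a propositional formula can shorten a proof non-elementarily. The height of the tower is the modal depth of that formula, up to an additive constant.

Our second contribution is that this happens for no other $\mathcal C$. For the fifteen logics of the modal cube, the cost of eliminating quantifier-free cuts is as follows.

| Propositional base | Varying or increasing domains | Decreasing or constant domains |
|---|---|---|
| K, D, T, K4, D4, S4 | elementary | **non-elementary** |
| KB, DB, TB | **non-elementary** | **non-elementary** |
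| K5, D5, K45, D45, KB5, S5 | elementary | elementary |

Several ingredients are borrowed. The lower bound starts from the Gentzen–Solovay cut formulae (see [4]) in Orevkov's relational form [10], and it treats worlds as assignments, as in cylindric modal logic [13]. The upper bounds use Gentzen's cut reduction together with finite approximations of models, in the spirit of Kripke's notion of fulfillment (see [11]). Lemma 15 is an instance of the collapse of trees under Horn conditions, a phenomenon studied by Michaliszyn and Otop [9]. We prove everything that we need.

Section 2 recalls the systems, and Section 3 proves the lower bound. Sections 4 and 5 prove the upper bound in terms of modal depth. Section 6 gives the elementary bounds and the resulting dichotomy, and Section 7 lists open questions.

## 2 Preliminaries

### 2.1 Formulae and Frame Conditions

Formulae are built from atoms $p(\vec x)$ using $\neg,\lor,\Diamond,\exists$. There is no equality and there are no function symbols. The connectives $\land$, $\to$, $\Box=\neg\Diamond\neg$, and $\forall x=\neg\exists x\neg$ are abbreviations. We identify formulae that differ only in their bound variables.

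A formula is *propositional* if it is quantifier-free and all its predicates are nullary. Its *modal depth* is the maximal nesting of $\Diamond$. We put $2_0(x)=x$ and $2_{d+1}(x)=2^{2_d(x)}$.

Throughout, $\mathcal C$ is a set of conditions on an accessibility relation $R$ and domains $D(w)$, chosen from:

- seriality $S$;
- the *path conditions* $G(n,k)$: if $wR^nu$ and $wR^kv$, then $uRv$;
- increasing domains $I_d$: if $wRu$, then $D(w)\subseteq D(u)$;
- decreasing domains $D_d$: if $wRu$, then $D(u)\subseteq D(w)$;
- constant domains $C_d$ and non-empty domains $N_d$.

Thus $G(0,0)$ is reflexivity, $G(1,0)$ is symmetry, and $G(0,1)$ is trivial.

**Definition 1 (Wild, Tame).** The set $\mathcal C$ is *forward* if all its path conditions have the form $G(0,k)$. It is *wild* if either

- **(W1)** it is forward and contains $D_d$ or $C_d$; or
- **(W2)** it contains $G(1,0)$, and its other path conditions are among $G(0,0)$ and $G(0,1)$.

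Otherwise it is *tame*.

### 2.2 Nested Sequent Systems

A *nested sequent* $\Phi$ is a finite tree of labels. Each label carries a component $X;\Gamma\vdash\Delta$, where the *signature* $X$ is a multiset of variables. We describe $\Phi$ by its *items*: $w:y$, $w:\mathsf T\varphi$, and $w:\mathsf F\varphi$ record that $y\in X$, $\varphi\in\Gamma$, and $\varphi\in\Delta$, respectively, at the label $w$. We write $\Phi+I$ for the result of adding the item $I$.

Let $R_\Phi$ be the least relation that contains the tree edges and satisfies the path conditions in $\mathcal C$. Let $D_\Phi$ be the least assignment of sets of variables to labels that contains the signatures and satisfies, along $R_\Phi$, whichever of $I_d,D_d$ belong to $\mathcal C$. If $C_d\in\mathcal C$, let $D_\Phi(w)$ contain all variables instead. The members of $D_\Phi(w)$ are *available* at $w$.

**Definition 2 (The System $\mathsf{NQK}(\mathcal C)$ [6]).** A sequent is *initial* if it contains $w:\mathsf T\alpha$ and $w:\mathsf F\alpha$ for some atom $\alpha$. The rules, read from conclusion to premises, are as follows.

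| Rule | Principal item | Effect |
|---|---|---|
| $(\neg_l)$ | $w:\mathsf T\neg\varphi$ | replace by $w:\mathsf F\varphi$ |
| $(\neg_r)$ | $w:\mathsf F\neg\varphi$ | replace by $w:\mathsf T\varphi$ |
| $(\lor_l)$ | $w:\mathsf T(\varphi\lor\psi)$ | replace by $w:\mathsf T\varphi$ in one premise and by $w:\mathsf T\psi$ in the other |
| $(\lor_r)$ | $w:\mathsf F(\varphi\lor\psi)$ | replace by $w:\mathsf F\varphi$ and $w:\mathsf F\psi$ |
| $(\Diamond_l)$ | $w:\mathsf T\Diamond\varphi$ | replace by a new child $u$ of $w$ with $u:\mathsf T\varphi$ |
| $(\exists_l)$ | $w:\mathsf T\exists x\varphi$ | replace by $w:y$ and $w:\mathsf T\varphi[y/x]$, with $y$ fresh |
| $(p_\Diamond)$ | $w:\mathsf F\Diamond\varphi$ | add $u:\mathsf F\varphi$, where $wR_\Phi u$ |
| $(s^1_\exists)$ | $w:\mathsf F\exists x\varphi$ | add $w:\mathsf F\varphi[y/x]$, where $y\in D_\Phi(w)$ |
| $(s^2_\exists)$, if $N_d\in\mathcal C$ | $w:\mathsf F\exists x\varphi$ | add $u:y$ and $w:\mathsf F\varphi[y/x]$, where $y$ is fresh and is then available at $w$ |
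| $(ds)$ | $w:\mathsf Tp(\vec x)$ | add $\vec x$ to the signature of $w$ |
| $(d)$, if $S\in\mathcal C$ | none | add an empty child to a label |

A *cut* on $\psi$ at $w$ infers $\Phi$ from $\Phi+w:\mathsf T\psi$ and $\Phi+w:\mathsf F\psi$. A proof of a formula $\varphi$ is a proof of the sequent $\vdash\varphi$, whose only item is $\mathsf F\varphi$ at its only label.

Proofs are trees. The *height* of a proof is the number of sequents on a longest branch. Its *size* is its number of symbols, where each variable, label, and predicate counts as one symbol.

**Remark 3.** In [6] the side conditions are expressed by semi-Thue systems. These define exactly $R_\Phi$ and $D_\Phi$, with one exception. Suppose that $\mathcal C$ contains exactly one of $I_d,D_d$, and also some $G(n,k)$ with $n\ge1$. Then the grammar used in [6] for availability generates all strings, so the system printed there is our system for $\mathcal C\cup\{I_d,D_d\}$.

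That system can be unsound for $\mathcal C$. For $\mathcal C=\{G(1,1),I_d\}$ it proves $\Diamond\exists x\,p(x)\to\exists x\Diamond p(x)$. This formula fails at $w$ when $R=\{(w,u),(u,u)\}$, $D(w)=\{a\}$, $D(u)=\{a,b\}$, and $p$ holds only of $b$ at $u$.

In the exceptional case, $\mathcal C$ is wild iff $\mathcal C\cup\{I_d,D_d\}$ is wild. Our results therefore hold under either reading.

## 3 The Lower Bound

Fix $d,\ell\ge1$. In this section $\mathcal C$ is either wild or equal to $\{G(d,d+1),C_d\}$. In particular, it contains $D_d$, $C_d$, or $G(1,0)$.

Read $r(x,y,z)$ as $z=y+2^x$. The classical lower bounds use cuts on formulae such as
$$J_0(x)=p(x),\qquad J_{i+1}(x)=\forall y\forall z\,\big(r(x,y,z)\to(J_i(y)\to J_i(z))\big).$$
We let each world carry a pair $(x_1,x_2)$. Its children on side $e\in\{1,2\}$ will carry the pairs $(y,z)$ with $r(x_e,y,z)$. At depth $i$, the statement $J_{d-i}(x_e)$ then becomes the propositional formula $\theta_i^e$ defined by
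$$\theta_d^e=q_e,\qquad \theta_i^e=\Box\big(\mathit{side}_{i+1}^e\to(\theta_{i+1}^1\to\theta_{i+1}^2)\big)\quad(0\le i<d).$$
The formula $\theta_0^1$ has modal depth $d$ and length $2^{O(d)}$.

**Definition 4 (The Sentence $\varphi_{d,\ell}$).** Take variables $a_0,\dots,a_\ell,b_2,\dots,b_d$, and write $b_1$ for $a_\ell$. The *hypotheses* are the following formulae, for $0\le i<d$ and $e\in\{1,2\}$. Each is universally closed over its free variables other than the $a$'s and $b$'s.

- **(H1)** $\Box^{i+1}\big(\mathit{side}^e_{i+1}\to\exists y\exists z\,\mathit{pair}_{i+1}(y,z)\big)$
- **(H2)** $\Diamond^i\big(\mathit{pair}_i(x_1,x_2)\land\Diamond(\mathit{side}^e_{i+1}\land \mathit{pair}_{i+1}(y,z))\big)\to r(x_e,y,z)$
- **(H3)** $r(x_e,y,z)\to\Box^i\big(\mathit{pair}_i(x_1,x_2)\to\Diamond(\mathit{side}^e_{i+1}\land \mathit{pair}_{i+1}(y,z))\big)$
- **(H4)** $\Diamond^d\big(\mathit{pair}_d(x_1,x_2)\land q_e\big)\to p(x_e)$
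- **(H5)** $p(x_e)\to\Box^d\big(\mathit{pair}_d(x_1,x_2)\to q_e\big)$
- **(H6)** $r(a_0,x,x')\land r(x',y,z)\to\exists y'\big(r(x,y,y')\land r(x,y',z)\big)$
- **(H7)** $\forall y\forall z\big(p(y)\land r(a_0,y,z)\to p(z)\big)$
- **(H8)** $\Box^{i+1}\forall y\,\Box^{i+1}\mathit{obj}(y)$
- **(H9)** the atoms $\mathit{pair}_0(a_0,a_0)$ and $p(a_0)$, the atoms $r(a_0,a_j,a_{j+1})$ for $0\le j<\ell$, and the atoms $r(b_j,a_0,b_{j+1})$ for $1\le j<d$.

Let $\eta$ be their conjunction, and put $\varphi_{d,\ell}=\forall\vec a\,\forall\vec b\,(\eta\to p(b_d))$.

We first construct a short proof, working bottom-up. Each of (H1)–(H8) begins with $\Box$ or $\forall$. One use of $(\neg_l)$ therefore turns it into an item $\mathsf F\Diamond\cdots$ or $\mathsf F\exists\cdots$, which no rule removes. Call a sequent *prepared* if its root contains these items and the atoms (H9) with sign $\mathsf T$, and all its free variables are available at the root.

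To *apply* a hypothesis, we instantiate it, propagate it along the relevant path of labels, and decompose it. The side premises produced by its antecedent atoms are initial whenever these atoms are present with sign $\mathsf T$. An application takes $O(d)$ inferences.

A *slot of level $i$* is a pair $\sigma=(u,e)$, where $u$ is a label of depth $i$ and $e\in\{1,2\}$. It *holds* $x$ if the sequent contains an item $u:\mathsf T\mathit{pair}_i(x_1,x_2)$ with $x_e=x$. We write $\mathsf T\sigma$ and $\mathsf F\sigma$ for $u:\mathsf T\theta_i^e$ and $u:\mathsf F\theta_i^e$.

Suppose that $\sigma=(u,e)$ has level $i<d$ and holds $x$ in a prepared sequent. The following two moves take $O(d)$ inferences and lead to prepared sequents.

- **Opening $\mathsf F\sigma$.** Decomposing $\mathsf F\sigma$ creates a child $u'$ of $u$ with $\mathsf T\mathit{side}^e_{i+1}$, $\mathsf T(u',1)$, and $\mathsf F(u',2)$. Then (H1) gives $u':\mathsf T\mathit{pair}_{i+1}(y,z)$ for fresh $y,z$ in the signature of $u'$. If $\mathcal C$ contains $D_d$ or $C_d$, these variables are available at the root. Otherwise $G(1,0)\in\mathcal C$, so (H8) brings $\mathsf T\mathit{obj}(y)$ and $\mathsf T\mathit{obj}(z)$ back to the root, and $(ds)$ makes $y,z$ available there. Finally, (H2) gives $\mathsf Tr(x,y,z)$ at the root.

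- **Using $\mathsf T\sigma$ on $(y,z)$**, when the root contains $\mathsf Tr(x,y,z)$. By (H3) we create a child $u'$ of $u$ with $\mathsf T\mathit{side}^e_{i+1}$ and $\mathsf T\mathit{pair}_{i+1}(y,z)$. Propagating $\theta^e_i$ to $u'$ leaves two premises, the first with $\mathsf F(u',1)$ and the second with $\mathsf T(u',2)$. Like a hypothesis, $\mathsf T\sigma$ can be used again.

**Lemma 5.** *Let $\Phi$ be a prepared sequent containing $\mathsf F\tau$, where the slot $\tau$ holds $x'$. Then $\Phi$ has a cut-free proof with $2^{O(d)}$ inferences in each of the following cases:*

1. *$\Phi$ contains $\mathsf T\sigma$ for a slot $\sigma$ of the same level that holds $x'$;*
2. *$\Phi$ contains $\mathsf T\sigma$ for a slot $\sigma$ of the same level that holds $x$, and its root contains $\mathsf Tr(a_0,x,x')$;*
3. *$x'=a_0$.*

*Proof.* We use downward induction on the level. At level $d$, we obtain $\mathsf Tp(x')$ at the root: by (H4) in case 1, by (H4) and (H7) in case 2, and by (H9) in case 3. Then (H5) yields an initial sequent.

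At a level below $d$, open $\mathsf F\tau$. We obtain $\mathsf T(u',1)$ and $\mathsf F(u',2)$ for slots holding $y$ and $z$, with $\mathsf Tr(x',y,z)$ at the root.

In case 1, use $\mathsf T\sigma$ on $(y,z)$. Both premises fall under case 1 at the next level.

In case 2, (H6) gives $\mathsf Tr(x,y,y')$ and $\mathsf Tr(x,y',z)$, with $y'$ in the signature of the root. Use $\mathsf T\sigma$ on $(y,y')$, and in the second premise use it on $(y',z)$. The three resulting premises fall under case 1 at the next level, for the variables $y$, $y'$, and $z$ respectively.

In case 3, the sequent already falls under case 2 at the next level.

Each level takes $O(d)$ inferences and at most three recursive calls, which gives the bound. ∎

**Lemma 6.** *The sentence $\varphi_{d,\ell}$ has a proof of size $2^{O(d)}\ell^3$ whose only cut is on $\theta_0^1$.*

*Proof.* Decompose $\varphi_{d,\ell}$ to reach a prepared sequent with $\mathsf Fp(b_d)$ at the root $w$. The slot $\sigma=(w,1)$ holds $a_0$. Cut on $\theta^1_0$ at $w$. The premise with $\mathsf F\sigma$ is provable by Lemma 5(3).

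In the other premise, use $\mathsf T\sigma$ on $(a_0,a_1),\dots,(a_{\ell-1},a_\ell)$ in turn, always continuing with the second premise. The first premise is provable by Lemma 5(3) at the first step, and by Lemma 5(1) at later steps. We arrive at $\mathsf T\sigma_1$ for a slot $\sigma_1$ of level 1 that holds $b_1$.

For $j=1,\dots,d-1$, use $\mathsf T\sigma_j$ on $(a_0,b_{j+1})$. The first premise is provable by Lemma 5(3). The second contains $\mathsf T\sigma_{j+1}$ for a slot of level $j+1$ that holds $b_{j+1}$. At the end, (H4) gives $\mathsf Tp(b_d)$, and the sequent is initial.

There are $2^{O(d)}\ell$ inferences, and each adds at most $2^{O(d)}\ell$ symbols to a sequent. ∎

**Theorem 7 (Lower Bound).** *Let $d,\ell\ge1$, and let $\mathcal C$ be wild or equal to $\{G(d,d+1),C_d\}$. In $\mathsf{NQK}(\mathcal C)$, the sentence $\varphi_{d,\ell}$ has a proof of size $2^{O(d)}\ell^3$ with a single cut, on a propositional formula of modal depth $d$. Every cut-free proof of it has at least $2_{d-1}(\ell)$ quantifier inferences.*

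*Proof.* The first claim is Lemma 6. For the second, put $N=2_{d-1}(\ell)$. We define a model $M_t$ for each $t<N$.

*The models.* The worlds form a tree of depth $d$ whose root carries the pair $(0,0)$. Consider a node of depth below $d$ that carries $(x_1,x_2)$. For each $e\in\{1,2\}$ and $y\in\mathbb N$, it has a child on side $e$ that carries $(y,y+2^{x_e})$. Every domain is $\mathbb N$. The relation $R$ is

- the reflexive transitive closure of the edge relation in case (W1);
- its reflexive symmetric closure in case (W2);
- the edge relation itself if $\mathcal C=\{G(d,d+1),C_d\}$, in which case the path condition holds vacuously.

In each case the frame satisfies $\mathcal C$. Moreover, the $R$-successors of depth $i+1$ of a node of depth $i$ are exactly its children.

The predicate $\mathit{pair}_i$ holds only at nodes of depth $i$, and there only of the pair carried. The atom $\mathit{side}_i^e$ holds exactly at the nodes of depth $i$ on side $e$. At every world, $r(x,y,z)$ means $z=y+2^x$ and $\mathit{obj}$ holds of everything. Only $p,q_1,q_2$ depend on $t$: the atom $p(x)$ means $x\le t$, and $q_e$ holds at a node carrying $(x_1,x_2)$ iff $x_e\le t$.

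The *intended values* of the outer variables are $a_j=j$ and $b_j=2_{j-1}(\ell)$. Under these values, $p(b_d)$ is false at the root. All hypotheses are true there except (H7), which fails only for $y=t$.

Mark the occurrence of $\exists y$ hidden in the quantifier $\forall y$ of (H7). Let $\Vdash_t$ be truth in $M_t$, modified so that the marked quantifier ranges over $\mathbb N\setminus\{t\}$. Under $\Vdash_t$, the sentence $\varphi_{d,\ell}$ is false at the root, and the intended values witness this.

*Interpreting a proof.* Let $\pi$ be a cut-free proof of $\varphi_{d,\ell}$, and let marks be inherited upwards. By polarity, the marked quantifier heads only $\mathsf F$-items. Also by polarity, an item $\mathsf T\exists\cdots$ or $\mathsf T\Diamond\cdots$ comes either from the outer quantifiers on $\vec a,\vec b$ or from the consequent of (H1), (H3), or (H6). Formulae of the second kind contain neither $p,q_1,q_2$ nor the mark, so their truth does not depend on $t$.

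Working upwards through $\pi$, we give each sequent an interpretation of its labels and of all variables, *independently of $t$*. Start by sending the root to the root and all variables to $0$. A premise inherits the interpretation of the conclusion, with the following changes.

- An eigenvariable for an outer quantifier receives its intended value.
- At any other $(\exists_l)$ or $(\Diamond_l)$, the new variable or label is sent to a witness for the principal formula. If there is no witness, we disregard the proof above this inference.
- At $(s^2_\exists)$, the fresh variable receives $0$.
- At $(d)$, the new label is sent to the same world as its parent. This rule occurs only in cases where $R$ is reflexive.

Tree edges are sent into $R$. Hence $R_\Phi$ is sent into $R$ for each interpreted sequent $\Phi$.

*Counting.* Call an interpreted sequent *$t$-false* if, under $\Vdash_t$, its $\mathsf T$-items are true and its $\mathsf F$-items are false. The end sequent is $t$-false, and no initial sequent is. An inference with a $t$-false conclusion is not one of those at which we stopped. By inspection of the rules, it has a $t$-false premise unless it instantiates the marked quantifier with a variable of value $t$.

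So $\pi$ contains such an instantiation for every $t<N$. The interpretations do not depend on $t$, so these $N$ inferences are distinct. ∎

The cut in Lemma 6 can be simulated by $(\lor_l)$ and $(\neg_l)$. Hence $(\theta_0^1\to\theta_0^1)\to\varphi_{d,\ell}$ has a short cut-free proof. In a wild system, assuming a propositional tautology can therefore shorten cut-free proofs non-elementarily.

## 4 Cut Reduction

In Sections 4–6, we start from a proof of a formula $\varphi$ that has size $s\ge2$ and only quantifier-free cuts. The set $\mathcal C$ is arbitrary unless stated otherwise.

We work with *cumulative* proofs. In these, the items of a sequent form a set and every rule retains its principal item. Also, $(s^2_\exists)$ is replaced by the rule $(nd)$, which adds a fresh variable to a signature. An instance of $(s^2_\exists)$ splits into $(nd)$ and $(s^1_\exists)$. After renaming eigenvariables, the given proof thus yields a cumulative proof of height at most $2s$.

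Let $L_i(\Phi)$ be the set of labels reachable from the root in exactly $i$ steps of $R_\Phi$. These sets may overlap, and every label belongs to at least one of them. Fix a parameter $c\in\{1,2,\dots\}\cup\{\infty\}$. Finite values of $c$ are needed only in Section 6.1.

**Definition 8 (Degree).** A cut on $\psi$ at $w$ with conclusion $\Phi$ has *degree at most $j$* if $\psi$ has modal depth at most $j$, or if $w\in L_i(\Phi)$ for some $i\ge c-j$. We write $\vdash^h_j\Phi$ if $\Phi$ has a cumulative proof of height at most $h$ in which every cut has degree at most $j$ and is on a quantifier-free formula of length at most $s$.

A *homomorphism* $f:\Phi\to\Psi$ maps labels to labels and variables to variables, subject to the following conditions:

- it preserves the root and sends tree edges into $R_\Psi$;
- it sends the signature of each $w$ into $D_\Psi(f(w))$;
- it sends the $\mathsf T$- and $\mathsf F$-items of $\Phi$ to items of $\Psi$.

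By minimality, $f$ sends $R_\Phi$ into $R_\Psi$ and $D_\Phi(w)$ into $D_\Psi(f(w))$. Hence it also sends $L_i(\Phi)$ into $L_i(\Psi)$.

**Lemma 9.**

1. *If $\vdash^h_j\Phi$ and there is a homomorphism $\Phi\to\Psi$, then $\vdash^h_j\Psi$.*
2. *Let $I$ be an item to which a rule for $\neg$ or $\lor$, or $(\Diamond_l)$, applies. Let $\Phi'$ extend $\Phi$ by what one premise of that rule adds. If $\vdash^h_j\Phi+I$, then $\vdash^h_j\Phi'$.*

*Neither transformation creates new cut formulae, except by substituting variables.*

*Proof.* For (1), use induction on $h$. The image of the last inference applies to $\Psi$, and the homomorphism extends to the premises by sending fresh labels and variables to fresh ones. The image of a cut of degree at most $j$ again has degree at most $j$.

For (2), part (1) gives $\vdash^h_j\Phi'+I$. We show by induction on $h$ that $\vdash^h_j\Psi+I$ implies $\vdash^h_j\Psi$ for every $\Psi$ extending $\Phi'$. If $\Psi+I$ is initial, so is $\Psi$. If $I$ is principal in the last inference, one premise maps homomorphically to $\Psi+I$, and we apply (1) and the induction hypothesis. Otherwise we apply the induction hypothesis to the premises and repeat the inference. ∎

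**Lemma 10 (Reduction).** *If $\vdash^h_{j+1}\Phi$, then $\vdash^{2^{sh}}_j\Phi$.*

*Proof.* Call a formula *prime* if it is atomic or begins with $\Diamond$. We first make all cut formulae prime.

Suppose that both premises of a cut on $\psi$ at $w$ have proofs of height at most $k$ with prime cuts. We claim that the conclusion $\Psi$ has such a proof of height at most $k+|\psi|$, and we argue by induction on $\psi$. For a negation, apply Lemma 9(2) to both premises. For $\psi=\chi_1\lor\chi_2$, Lemma 9 gives proofs of height at most $k$ of
$$\Psi+w:\mathsf T\chi_1,\qquad \Psi+w:\mathsf F\chi_1+w:\mathsf T\chi_2,\qquad \Psi+w:\mathsf F\chi_1+w:\mathsf F\chi_2.$$
Apply the induction hypothesis to $\chi_2$ and then to $\chi_1$. Degrees do not increase. Consequently $\Phi$ has a proof of height at most $sh$ with prime cuts of degree at most $j+1$.

We next show by induction on $k$ that such a proof of $\Phi$ of height $k$ yields $\vdash^{2^k}_j\Phi$. Atomic cuts have degree $0$, so the only non-trivial case is a final cut on some $\Diamond\psi$ at $w$. Put $l=2^{k-1}$. Both premises satisfy $\vdash^l_j$ by the induction hypothesis. By Lemma 9(2), we have $\vdash^l_j\Phi^+$, where $\Phi^+$ is $\Phi$ together with a new child $u$ of $w$ and the item $u:\mathsf T\psi$.

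It suffices to prove, for every $\Psi$ extending $\Phi$, that
$$\vdash^{l'}_j\Psi+w:\mathsf F\Diamond\psi\quad\text{implies}\quad\vdash^{l+l'}_j\Psi.$$
We use induction on $l'$. If the displayed item is not principal, we apply the induction hypothesis to the premises, if any, and repeat the last inference.

Otherwise the last inference adds $v:\mathsf F\psi$ for some $v$ with $wR_\Psi v$. The induction hypothesis gives $\vdash^{l+l'-1}_j\Psi+v:\mathsf F\psi$. The homomorphism from $\Phi^+$ that sends $u$ to $v$ gives $\vdash^l_j\Psi+v:\mathsf T\psi$. Now cut on $\psi$ at $v$. This cut has degree at most $j$, because the modal depth has dropped by one and $w\in L_i(\Phi)$ implies $v\in L_{i+1}(\Psi)$. ∎

Put $h_0=2s$ and $h_{j+1}=2^{sh_j}$. Since $2sh_{j+1}\le2^{2sh_j}$, we have
$$2sh_j\le2_j(4s^2).\tag{1}$$

## 5 Bounded Proof Search

We now show that a formula with no short cut-free proof has an approximate countermodel. All our upper bounds follow by showing that a proof with cuts excludes such a countermodel.

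**Definition 11 (Structure, Demand, Realization).** A *structure* consists of a set $W$ of worlds with a distinguished root, a relation $R$, a non-empty set $U$ of elements, domains $D(w)\subseteq U$, and a set $H$ of items $w:\mathsf T\psi$ and $w:\mathsf F\psi$. In these items, free variables are replaced by *parameters* from $U$. We require the following.

- The path conditions in $\mathcal C$ hold, as do $I_d$ and $D_d$ if they belong to $\mathcal C$. If $C_d\in\mathcal C$, then $D(w)=U$ for all $w$.
- Each atom has exactly one sign at each world $w$. If that sign is $\mathsf T$, its parameters lie in $D(w)$.
- If $H$ contains an item headed by $\neg$ or $\lor$, it contains the items added by some premise of the corresponding rule.
- If $w:\mathsf F\Diamond\psi\in H$ and $wRu$, then $u:\mathsf F\psi\in H$.
- If $w:\mathsf F\exists x\psi\in H$ and $a\in D(w)$, then $w:\mathsf F\psi[a/x]\in H$.

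A *world demand* at $w$ is an item $w:\mathsf T\Diamond\psi\in H$. It is *met* by any $u$ with $wRu$ and $u:\mathsf T\psi\in H$. If $S\in\mathcal C$, there is a further world demand at $w$, met by any $R$-successor.

An *element demand* at $w$ is an item $w:\mathsf T\exists x\psi\in H$. It is met by any $a\in D(w)$ with $w:\mathsf T\psi[a/x]\in H$. If $N_d\in\mathcal C$, there is a further element demand at $w$, met by any member of $D(w)$.

A *realization* of $\Phi$ maps labels to worlds and variables to elements. It preserves the root, and it sends tree edges into $R$, signatures into domains, and $\mathsf T$- and $\mathsf F$-items into $H$.

A formula is *decided* at $w$ if it occurs in $H$ at $w$ with some sign. A Boolean combination of formulae decided at $w$ can be made decided at $w$ by enlarging $H$, and this creates no demands.

Call $(\Diamond_l)$, $(\exists_l)$, $(d)$, and $(nd)$ the *creating rules*. A realization sends $R_\Phi$ into $R$ and available variables into domains. For cumulative proofs we therefore have four facts.

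- **(R1)** An initial sequent has no realization.
- **(R2)** For a creating rule, any object that meets the corresponding demand turns a realization of the conclusion into one of the premise.
- **(R3)** For a cut, a realization of the conclusion realizes some premise, provided that the image of the cut formula is decided at the image of its label.
- **(R4)** For every other rule, a realization of the conclusion realizes some premise.

A structure need not meet its demands. We use two ways of requiring it to meet many of them.

**Definition 12 (Stage Structure, Tree Structure).** In an *$m$-stage structure*, every world and element has a rank in $\{0,\dots,m\}$. The rank of a demand is the largest rank among its world and parameters. Each demand of rank $r<m$ must be met by an object of rank at most $r+1$. A sequent is *$m$-realizable* if it has a realization in such a structure with all values of rank $0$.

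For forward tame $\mathcal C$, an *$(m,h)$-tree structure* is a structure with the following properties.

- The worlds form a tree of depth at most $m$, rooted at the root, whose edges belong to $R$.
- If $wRu$, then $u$ is $w$ or a descendant of $w$. If $\mathcal C$ contains no $G(0,k)$ with $k\ge2$, then $u$ is $w$ or a child of $w$.
- Each world demand at a world of depth below $m$ is met by that world or by one of its children.
- Elements have ranks in $\{0,\dots,h\}$. For $r<h$, each element demand whose parameters have rank at most $r$ is met by an element of rank at most $r+1$.

In a tree structure, the depth of worlds and the rank of elements are limited separately. Bounded search can achieve this because, for forward tame $\mathcal C$, variables never travel towards the root.

**Lemma 13 (Search).** *Let $|\varphi|\le s$ and $1\le h\le m$. Then $\varphi$ has a cut-free proof in $\mathsf{NQK}(\mathcal C)$ of size at most $2_3((s+m)^{O(1)})$ if either*

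1. *$\vdash\varphi$ is not $m$-realizable; or*
2. *$\mathcal C$ is forward and tame, and $\vdash\varphi$ has no realization in an $(m,h)$-tree structure that gives all variables values of rank $0$.*

*Proof.* We search bottom-up with the rules of Definition 2, temporarily using $(nd)$ in place of $(s^2_\exists)$. The root, the free variables of $\varphi$, and one additional variable have rank $0$. On each branch, let $U$ consist of these variables and the eigenvariables introduced so far. New eigenvariables are chosen outside $U$. The *history* of a branch is the set of items that have occurred on it.

While the current sequent is not initial, perform any of the following steps.

- Apply a rule for $\neg$ or $\lor$ to an item not yet treated on the branch.
- Apply $(ds)$, $(p_\Diamond)$, or $(s^1_\exists)$ with a variable from $U$, if this enlarges the history.
- Apply a creating rule to an *eligible* demand not yet treated on the branch.

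In case 1, a demand is eligible if its rank $r$ is below $m$, and the new object receives rank $r+1$. In case 2, a world demand is eligible if its label has depth below $m$. An element demand is eligible if the largest rank $r$ of its free variables is below $h$, where $r=0$ if it has none. The new variable then receives rank $r+1$.

*Size.* Every formula in the search is an instance of a subformula of $\varphi$. So $v\ge s+2$ labels and variables support at most $v^{O(s)}$ items and demands.

In case 1, if $v$ bounds the number of objects of rank at most $r$ on a branch, then $v^{O(s)}$ bounds the number of rank at most $r+1$. A branch therefore has at most $B=2_2((s+m)^{O(1)})$ objects.

In case 2, a variable occurring free at a label either has rank $0$ or was created at that label or an ancestor. Fix a path of labels starting at the root. It has at most $m+1$ labels, so the same recurrence, with an extra factor $m+1$, bounds the number of variables on it by a double exponential. Each label thus has at most doubly exponentially many demands and children. The depth is at most $m$, so we again obtain a bound of the form $B$.

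Each step treats a new item or demand, or enlarges the history. Thus the lengths of branches and the sizes of sequents are at most $B^{O(s)}$. The search tree is binary, so it has the stated size.

*Closure.* Suppose that a branch ends in a non-initial sequent $\Psi$. Take its labels, the relation $R_\Psi$, the set $U$, and the domains $D_\Psi(w)\cap U$. Let $H$ consist of the $\mathsf T$- and $\mathsf F$-items of the history, together with the sign $\mathsf F$ for all atoms not yet decided.

Atoms never disappear, so none has both signs at one label. Other items disappear only when treated. Since no search step applies, we obtain a structure in which all eligible demands are met as required by Definition 12. It realizes $\vdash\varphi$ with values of rank $0$, contrary to assumption. Hence the search produces a proof.

*Removing $(nd)$.* Suppose that $(nd)$ adds $u:y$. Delete this inference. On each branch above it, omit $u:y$ until the first $(s^1_\exists)$ that instantiates with $y$. Up to that point $y$ occurs nowhere else, so this inference becomes an instance of $(s^2_\exists)$. ∎

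We shall use two operations on an $m$-stage structure, for $j\le m$.

- *Lowering by $j$* replaces each rank $r$ by $\max(r-j,0)$. The result is an $(m-j)$-stage structure.
- *Truncating at $j$* deletes all objects of rank above $j$ and all items that mention them. The result is a $j$-stage structure, since the frame conditions in Definition 11 are universal.

Both operations preserve realizations with values of rank $0$. By (R2), (R4), and lowering by $1$, we obtain a fifth fact.

- **(R5)** If $m\ge1$ and the conclusion of an inference other than cut is $m$-realizable, then some premise is $(m-1)$-realizable.

**Theorem 14 (General Upper Bound).** *For any $\mathcal C$, suppose that $\varphi$ has a proof of size $s$ whose cut formulae are quantifier-free and have modal depth at most $d$. Then $\varphi$ has a cut-free proof of size at most $2_{d+3}(s^{O(1)})$. The implied constant is absolute.*

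*Proof.* Take $c=\infty$. Applying Lemma 10 $d$ times gives a cumulative proof of height at most $h_d$ whose cut formulae are Boolean combinations of atoms. Such formulae can be decided in any structure without changing ranks. By (R1), (R3), and (R5), the sequent $\vdash\varphi$ is not $h_d$-realizable. Now apply Lemma 13(1) and inequality (1). ∎

## 6 Elementary Bounds

### 6.1 Tame Conditions That Are Not Forward

In a structure, let $L_i$ be the set of worlds reachable from the root in exactly $i$ steps of $R$. For the conditions considered here, all worlds of a sufficiently late $L_i$ have the same successors. One decision then settles a formula $\Diamond\chi$ throughout $L_i$.

**Lemma 15.** *If $\mathcal C$ is tame and not forward, its path conditions imply $G(c,c+1)$ for some $c\ge1$. If $R$ satisfies $G(c,c+1)$ with $c\ge1$, then $L_i\times L_{i+1}\subseteq R$ for all $i\ge c$.*

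*Proof.* Compose relations from left to right. Then $G(n,k)$ says that $R^{-n}R^k\subseteq R$, or equivalently that $R^{-k}R^n\subseteq R^{-1}$. For $n\ge1$ it follows that
$$R^{-(n+k-1)}R^{n+k}=R^{-(n-1)}\,(R^{-k}R^n)\,R^k\subseteq R^{-n}R^k\subseteq R.$$
So $c=n+k-1$ works unless $(n,k)=(1,0)$.

Suppose that $G(1,0)$ is the only condition in $\mathcal C$ with $n\ge1$. Since $\mathcal C$ is tame, it also contains some $G(0,k)$ with $k\ge2$. Symmetry gives $R^j\subseteq R^{j+2}$ for $j\ge1$. Thus $R^2\subseteq R$ if $k$ is even, and $R^3\subseteq R$ if $k$ is odd. In either case $R^{-1}R^2=R^3\subseteq R$, so $c=1$ works.

For the second claim, use induction on $i$. The case $i=c$ is $G(c,c+1)$ applied at the root. Let $u\in L_{i+1}$ be reached from the root by a path $u_0,\dots,u_{i+1}=u$. Let $v\in L_{i+2}$, and choose $v'\in L_{i+1}$ with $v'Rv$. By induction, $u_iRv'$. Hence $u_{i+1-c}$ reaches $u$ in $c$ steps and $v$ in $c+1$ steps, and so $uRv$. ∎

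**Theorem 16.** *Suppose that the path conditions in $\mathcal C$ imply $G(c,c+1)$, where $c\ge1$. If $\varphi$ has a proof of size $s$ with quantifier-free cuts, then it has a cut-free proof of size at most $2_{c+4}(s^{O(1)})$.*

*Proof.* Use this $c$ in Definition 8. Every cut then has degree at most $c$, so Lemma 10 gives a cumulative proof of height at most $h_c$ with cuts of degree $0$. Each remaining cut has modal depth $0$, or occurs at a label in $L_i(\Phi)$ with $i\ge c$.

*Claim.* Let $i\ge c$, and let $\psi$ be a quantifier-free formula with $k$ occurrences of $\Diamond$ and parameters of rank $0$. By lowering, truncating, and enlarging $H$, any $2^km$-stage structure can be turned into an $m$-stage structure in which $\psi$ is decided throughout $L_i$.

We prove the claim by induction on $\psi$. None of the three operations enlarges any $L_j$, so earlier decisions persist. This settles the Boolean cases, and atoms are always decided.

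For $\psi=\Diamond\chi$, first obtain a $2m$-stage structure in which $\chi$ is decided throughout $L_{i+1}$. There are two cases.

- Some $v\in L_{i+1}$ of rank at most $m$ has $v:\mathsf T\chi\in H$. Lower by $m$, and add $u:\mathsf T\Diamond\chi$ for all $u\in L_i$. By Lemma 15, every new demand is met by $v$, which now has rank $0$.
- There is no such $v$. Truncate at $m$. Every world of the new $L_{i+1}$ carries $\mathsf F\chi$, so we may add $u:\mathsf F\Diamond\chi$ for all $u$ in the new $L_i$.

This proves the claim.

By the claim, (R3), and (R5), any inference of our proof with a $2^sm$-realizable conclusion, where $m\ge1$, has an $m$-realizable premise. By (R1), the sequent $\vdash\varphi$ is therefore not $2^{sh_c}$-realizable. Apply Lemma 13(1) and inequality (1). ∎

### 6.2 Tame Conditions That Are Forward

Let $\mathcal C$ be forward and tame. Here we do not use Lemma 10. Instead, we decide each cut formula at all worlds of a tree structure.

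Write $R(u)$ for the set of $R$-successors of $u$. A set $Z$ of worlds is *monotone* if $R(u')\subseteq R(u)$ whenever $u,u'\in Z$ and $u'$ is a descendant of $u$.

**Lemma 17.** *Let $m\ge1$. Let $M$ be an $(m^2,h)$-tree structure in which $\chi$ is decided everywhere, and let $Z$ be monotone. There are an $(m,h)$-tree structure $M'$, with the same elements and ranks, and a map $f$ from its worlds to those of $M$ such that:*

1. *$\Diamond\chi$ is decided throughout $f^{-1}(Z)$;*
2. *every formula decided at $f(\xi)$ is decided at $\xi$;*
3. *preimages of monotone sets are monotone;*
4. *every realization in $M$ that uses only worlds of depth at most $m$ yields one in $M'$, with the same depths and the same values of variables.*

*Proof.* Call $u\in Z$ *positive* if some $g(u)\in R(u)$ at most $m$ levels below $u$ carries $\mathsf T\chi$, and fix such a $g(u)$. Call the other members of $Z$ *negative*.

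The worlds of $M'$ are the sequences $\xi=(u_0,\dots,u_j)$ with $j\le m$ such that $u_0$ is the root and, for each $i<j$, either

- $u_{i+1}$ is a child of $u_i$; or
- $u_i$ is positive, $u_{i+1}=g(u_i)$, and none of $u_0,\dots,u_i$ is negative.

These sequences form a tree under extension. Let $f(\xi)$ be the last term of $\xi$. Put $\xi R'\zeta$ iff $\zeta$ extends or equals $\xi$ and $f(\xi)Rf(\zeta)$. Give $\xi$ the domain and the items of $f(\xi)$.

The relation $R'$ is the intersection of a preorder with the preimage of $R$, so it satisfies the conditions $G(0,k)$ in $\mathcal C$. It contains the tree edges. If $\mathcal C$ contains no $G(0,k)$ with $k\ge2$, we additionally restrict $R'$ to pairs in which $\zeta$ is $\xi$ or a child of $\xi$, and we use only the first clause to form sequences. In that case $M'$ is simply $M$ cut off at depth $m$. We then give $\Diamond\chi$ the sign $\mathsf T$ at the positive worlds and the sign $\mathsf F$ at the negative ones, and all claims are immediate. So assume from now on that $\mathcal C$ contains some $G(0,k)$ with $k\ge2$.

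The remaining requirements of Definition 11, and those on element demands, are inherited from $M$. If $\xi$ has depth $j<m$, then $f(\xi)$ has depth at most $jm<m^2$. Each world demand at $f(\xi)$ is therefore met by $f(\xi)$ or one of its children, and the same follows for $\xi$. Hence $M'$ is an $(m,h)$-tree structure satisfying (2).

For (1), let $f(\xi)\in Z$. If no term of $\xi$ is negative, add $\xi:\mathsf T\Diamond\chi$. When $\xi$ has depth below $m$, the new demand is met by the extension of $\xi$ with $g(f(\xi))$.

Otherwise, let $u$ be the first negative term of $\xi$, and suppose that $\xi R'\zeta$. All steps of $\zeta$ after $u$ go to children, so $f(\zeta)$ is at most $m$ levels below $u$. By monotonicity, $f(\zeta)\in R(f(\xi))\subseteq R(u)$. Since $u$ is negative and $\chi$ is decided, $f(\zeta)$ carries $\mathsf F\chi$. We may therefore add $\xi:\mathsf F\Diamond\chi$.

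For (3), let $Y$ be monotone, and let $\xi'$ extend $\xi$, with both in $f^{-1}(Y)$. Then $f(\xi')$ is $f(\xi)$ or a descendant of it. So $\xi'R'\zeta$ implies $f(\xi)Rf(\zeta)$, and hence $\xi R'\zeta$.

For (4), send each world of depth at most $m$ to the tree path that leads to it. This map preserves depth, $R$, domains, and items. ∎

**Theorem 18.** *Let $\mathcal C$ be forward and tame. If $\varphi$ has a proof of size $s$ with quantifier-free cuts, then it has a cut-free proof of size at most $2_5(s^{O(1)})$. The implied constant depends only on $\mathcal C$.*

*Proof.* We first find a constant $\kappa$ with the following property. If $\chi$ is decided everywhere in an $(m^{2^\kappa},h)$-tree structure, then we can pass to an $(m,h)$-tree structure in which $\Diamond\chi$ is decided everywhere. This passage preserves decisions and realizations as in Lemma 17(2) and (4).

If $\mathcal C$ contains no $G(0,k)$ with $k\ge2$, take $\kappa=0$. Add $u:\mathsf T\Diamond\chi$ if some successor of $u$ carries $\mathsf T\chi$, and add $u:\mathsf F\Diamond\chi$ otherwise. Each new demand is met by $u$ or by a child of $u$.

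Otherwise, choose $G(0,\kappa+1)\in\mathcal C$ with $\kappa\ge1$. Then $R^{j\kappa+1}\subseteq R$ for all $j$. The worlds whose depth lies in a given residue class modulo $\kappa$ therefore form a monotone set. Apply Lemma 17 once for each of these $\kappa$ sets, each time replacing the remaining sets by their preimages.

By induction on formulae, a quantifier-free formula with $k$ occurrences of $\Diamond$ can now be decided everywhere, at the price of passing from the depth bound $m^{2^{\kappa k}}$ to $m$.

Take the cumulative version of the given proof. Its height is at most $h=2s$. Put $m=h^{2^{\kappa sh}}$, and suppose that $\vdash\varphi$ has a realization in an $(m,h)$-tree structure with all variables of rank $0$. We climb the proof while maintaining the following invariant after $j$ steps:

> The current sequent is realized in an $(h^{2^l},h)$-tree structure for some $l\ge\kappa s(h-j)$. Its labels are sent to worlds of depth at most $j$, and variables to elements of rank at most $j$.

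Since $j<h$, the demand corresponding to a creating rule is met by a world of depth at most $j+1$ or an element of rank at most $j+1$. So (R2) applies. At a cut, we decide the image of the cut formula everywhere, which decreases $l$ by at most $\kappa s$. The realization survives because the new depth bound is at least $h$, and (R3) applies. At every other rule we use (R4).

We thus reach a realized initial sequent, contradicting (R1). Hence Lemma 13(2) applies, with $m\le2_2(s^{O(1)})$. ∎

### 6.3 The Dichotomy

**Theorem 19 (Dichotomy).** *For every $\mathcal C$, the following are equivalent for proofs of formulae in $\mathsf{NQK}(\mathcal C)$:*

1. *$\mathcal C$ is tame;*
2. *quantifier-free cuts can be eliminated with an elementary increase in size;*
3. *a single propositional cut can be eliminated with an elementary increase in size.*

*Moreover, no fixed tower height suffices in (2) for all tame $\mathcal C$.*

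*Proof.* Lemma 15 and Theorems 16 and 18 show that (1) implies (2), and (2) trivially implies (3).

Suppose that $\mathcal C$ is wild. Given $e$, take $d=e+2$ in Theorem 7. As $\ell$ grows, the proofs with one cut have size $s=O(\ell^3)$, whereas all cut-free proofs have size at least $2_{e+1}(\ell)$. This excludes any bound $2_e(s^{O(1)})$. Since $e$ was arbitrary, (3) fails.

The same calculation excludes the bound $2_e(s^{O(1)})$ for the tame set $\{G(d,d+1),C_d\}$, which proves the last claim. ∎

## 7 Conclusion

Among the systems of [6], the cut-free calculus simulates quantifier-free cuts at elementary cost exactly in the tame cases. In the wild cases, each level of modal depth in a cut formula costs an exponential, up to a constant number of levels, even if the formula contains no individual variables.

Three questions remain open. The exact tower height in the wild cases lies between $d-1$ and $d+3$. The heights obtained for tame systems have not been optimized, and we do not know whether one exponential suffices for S4 with increasing domains. Finally, our proofs do not treat equality, so it remains to be seen whether the same dichotomy holds for the systems of [8].
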